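\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\Eo}[1]{\mathrm{E}^{\circ}\left[#1\right]}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lg}{L_{\mathrm{g}}}
\newcommand{\Lo}{L_{\mathrm{o}}}

\begin{document}

\title{Dithered Scalar Lattices Asymptotically Minimize\\ the Worst-Case Excess Rate of\\ $M$-ary Gaussian Wyner-Ziv Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wyner-Ziv (WZ) quantization with $M$ labels per symbol and symbolwise reconstruction is studied under mean square error distortion. The source equals the side information plus independent Gaussian noise. Fix the ratio $d\in(0,1)$ of distortion to noise variance and let $\beta_*=\pi\sqrt{d/2}$. In the worst case over the side-information distribution, the least excess over the WZ rate is shown to be asymptotic to $2\sqrt{(1-d)/d}\,(\pi\beta_*M)^{1/4}e^{-\beta_*M}$ nats as $M\to\infty$. The dithered scalar lattice encoder of \c{S}ener, Kramer, Shamai, and Xu attains this value with a soft modulo decoder, and their linear decoder is asymptotically within a factor $2/\sqrt{\pi}$. The converse covers all $M$-ary test channels with arbitrary shared randomness. It holds for Gaussian side information whose standard deviation grows faster than $M^{3/2}$. For a fixed positive variance, the exponent lies between $\beta_*$ and a bound that tends to $\beta_*$ as the variance grows. The asymptotic formula extends to Gaussian vector sources with parallel scalar quantizers.
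\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
The Wyner-Ziv (WZ) rate-distortion (RD) function of a Gaussian source is attained by a Gaussian auxiliary variable~\cite{WZ76,Wyner78}. Practical codes replace this variable by a label with $M$ values, e.g., by using $\log_2M$ binary code levels. We ask how much rate this costs, and which labeling is best.

One class of methods uses nested lattices~\cite{ZSE02}, which reach the WZ rate as their dimension grows. Low-dimensional nested quantizers with Slepian-Wolf coding are analyzed at high rate in~\cite{LCLX06}, where a nonlinear decoder estimate is also used. Scalar modulo quantizers are studied in~\cite{MJST}. A second class uses polar lattices with discrete Gaussian shaping~\cite{LSL21,Jha22}. Here the discretization error can be controlled by the flatness factor~\cite{LLBS14}.

The closest work is by \c{S}ener, Kramer, Shamai, and Xu~\cite{SKSX25}; see also~\cite{CDL19,SBXK24} for channel coding. They place $M$ equally spaced points in a modulo interval of length $A$, add a dither, and apply truncated Gaussian shaping. Their main result is that the WZ rate is reached by letting first $M\to\infty$ and then $A\to\infty$. The sequel~\cite{SKSBX26} reaches the Berger-Tung corner points for large $M$ and $A$. The estimates in both papers contain terms of order $A/M$. To our knowledge, the best decay of the excess rate in $M$ has not been determined, nor has the lattice structure been shown to be optimal in this respect. For comparison, exponential decay in the number of mass points is known for Gaussian channel inputs~\cite{WV10} and for finite Gaussian mixtures~\cite{MWY}. WZ coding differs because a label may be reused at distant source values, so there is no bound on the number of mass points.

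This paper finds the exact asymptotics of the worst-case excess rate, including the exponent, the power of $M$, and the constant. The encoder of~\cite{SKSX25} attains it when $A$ is of order $\sqrt M$ and the decoder uses a soft estimate, a modification suggested in~\cite[Sec.~V]{SKSX25}. Our main contribution is the converse, which assumes no lattice, periodicity, or type of dither. Its proof uses Stein's equation~\cite{Stein72} and adapts the linear programming argument by which Cohn and Kumar showed that the integers minimize energy on the line~\cite[Sec.~9]{CK07}.

Sec.~\ref{sec:prelim} sets up the problem. Sec.~\ref{sec:scalar} states the scalar results and proves achievability, and Sec.~\ref{sec:converse} proves the converses. Sec.~\ref{sec:vector} treats vector sources, and Sec.~\ref{sec:concl} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}

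\subsection{Notation}
Logarithms are natural. We write $h(\cdot)$ for differential entropy, $\KL(\cdot\|\cdot)$ for relative entropy, and $\TV(p)$ for the total variation of a function $p$ on $\mathbb R$. The density of $\mathcal N(0,t)$ is $\varphi_t$, and $\varphi=\varphi_1$. The value $x\bmod A$ lies in $[-A/2,A/2)$. Fourier transforms are $\widehat F(\xi)=\int F(x)e^{-\ii\xi x}\dd x$. We will use that the Fej\'er kernel $(1-\cos ax)/(\pi x^2)$ has transform $(a-|\xi|)_+$.

Limits are for $M\to\infty$. The symbol $\poly$ denotes a quantity that is $O(M^k)$ for some $k$, and $\negl$ one that is $O(M^{-k})$ for every $k$. Implied constants may depend on fixed parameters such as the distortion, but never on the test channel.

\subsection{Wyner-Ziv Rates with $M$ Labels}
Let $X=Y+Z$, where $Z\sim\mathcal N(0,\sigma_z^2)$ is independent of the side information $Y$. We scale so that $\sigma_z=1$ and fix a distortion $d\in(0,1)$. The WZ rate is $\frac12\log(1/d)$. Define
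\begin{align}
 s=\frac{d}{1-d},\qquad \sigma^2=1+s=\frac1{1-d}.
\end{align}
The optimal Gaussian auxiliary variable is $X$ plus noise of variance $s$.

An \emph{$M$-ary test channel} consists of a dither $D$, a label $U$, and a reconstruction $\hat X$. The dither is any random variable independent of $(Y,Z)$. The label takes at most $M$ values and is generated, possibly at random, from $(X,D)$. The reconstruction is a function of $(U,Y,D)$. The rate is $R=I(U;X|Y,D)$, and the least excess rate is
\begin{align}
 G_M(P_Y)=\inf_{\E{(X-\hat X)^2}\le d} I(U;X|Y,D)-\frac12\log\frac1d .
 \label{eq:GM}
\end{align}
The test channel in \eqref{eq:GM} may depend on $P_Y$.

This single-letter quantity also bounds block codes with symbolwise reconstruction. Suppose an encoder maps $(X^n,D)$ to an $M$-ary word $U^n$ and a message of $nR$ nats, and the decoder recovers $U^n$ with vanishing error probability. Suppose functions of $(U_i,Y_i,D)$ have average distortion at most $d$. For fixed $M$ and $n\to\infty$, Fano's inequality and memorylessness give
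\begin{align}
 nR+o(n)\ge I(U^n;X^n|Y^n,D)\ge\sum\nolimits_{i=1}^n I(U_i;X_i|Y_i,D).
\end{align}
Also, $U_i\leftrightarrow(X_i,D)\leftrightarrow Y_i$ is a Markov chain. Appending a uniform time index to $D$ shows that $R\ge\frac12\log(1/d)+G_M(P_Y)$.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Scalar Models and Quantization}
\label{sec:scalar}
Define
\begin{align}
 \beta_*=\pi\sqrt{d/2},\qquad b=\frac{\sqrt{\pi\beta_*M}}{s},\qquad
 \Gamma_M(d)=2\sqrt b\,e^{-\beta_*M}=2\sqrt{\frac{1-d}{d}}\,(\pi\beta_*M)^{1/4}e^{-\beta_*M}.
 \label{eq:Gamma}
\end{align}
We usually abbreviate $\Gamma_M(d)$ to $\Gamma$.

\begin{theorem}
\label{thm:main}
Fix $d\in(0,1)$ and let $M\to\infty$.

(a) The encoder of~\cite{SKSX25} with the soft decoder \eqref{eq:soft} achieves distortion $d$ with excess rate at most $(1+o(1))\Gamma$. With the linear decoder of~\cite{SKSX25}, it achieves distortion $d$ with excess rate at most $(2/\sqrt\pi+o(1))\Gamma$. Neither the parameters nor the performance depend on $P_Y$.

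(b) Suppose $Y$ has a density $p_Y$, depending on $M$, with $\TV(p_Y)=o(M^{-3/2})$. For example, $Y\sim\mathcal N(0,\sigma_y^2)$ with $\sigma_y/M^{3/2}\to\infty$ qualifies. Then $G_M(P_Y)\ge(1-o(1))\Gamma$.

In particular, $\sup_{P_Y}G_M(P_Y)=(1+o(1))\Gamma$, and the same holds if the supremum is restricted to Gaussian $P_Y$.
\end{theorem}

Thus, the least alphabet size that guarantees excess rate $\epsilon$ for all $P_Y$ is
\begin{align}
 M=\frac{1}{\pi}\sqrt{\frac2d}\left(\log\frac1\epsilon+\frac14\log\log\frac1\epsilon\right)+O(1),\qquad \epsilon\to0.
\end{align}
The exponent $\beta_*$ is also nearly optimal for a fixed source with strong side information.

\begin{theorem}
\label{thm:fixed}
Fix $d\in(0,1)$ and $\delta>0$. There is a constant $C=C(d,\delta)$ such that, for every fixed $\sigma_y>0$ and $Y\sim\mathcal N(0,\sigma_y^2)$,
\begin{align}
 \beta_*\le\liminf_{M\to\infty}\frac{-\log G_M(P_Y)}{M}\le\limsup_{M\to\infty}\frac{-\log G_M(P_Y)}{M}\le(1+\delta)\beta_*+\frac{C}{\sigma_y^2}.
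 \label{eq:fixed}
\end{align}
\end{theorem}

The rest of this section proves Theorem~\ref{thm:main}(a), which implies the first inequality in \eqref{eq:fixed}. Here we write $\varepsilon=e^{-\beta_*M}$.

\subsection{Encoder and Decoders}
We recall the structure of~\cite{SKSX25}. Let $\sigma_d^2\in(0,1)$ be a shaping parameter and $\alpha=\sqrt{1-\sigma_d^2}$. The dither is uniform on $[-A/2,A/2)$, and the labels are $M$ points of this interval with spacing $A/M$. The encoder computes $X'=(\alpha X+D)\bmod A$ and selects $U=u$ with probability proportional to $\varphi_{\sigma_d^2}((u-X')\bmod A)$. Define
\begin{align}
 \tilde Z=(U-X')\bmod A,\qquad Z''=\tilde Z+\alpha Z,\qquad Z'=(U-\alpha Y-D)\bmod A=Z''\bmod A .
\end{align}
We reconstruct with $\hat X=Y+\alpha\,\eta(Z')$. The linear decoder of~\cite{SKSX25} has $\eta(z)=z$. The soft decoder weighs the two most likely values of $Z''$:
\begin{align}
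 \eta(z)=z-\frac{A\,\mathrm{sgn}(z)}{1+e^{A(A/2-|z|)}}.
 \label{eq:soft}
\end{align}
Set $C_\eta=4$ for the linear decoder and $C_\eta=\pi$ for the soft decoder. We choose
\begin{align}
 A^2=8\beta_*M+4\log b',\qquad b'=C_\eta b/\pi,\qquad |\sigma_d^2-d|\le\varepsilon^{1/3}.
 \label{eq:params}
\end{align}
The estimates below are uniform over this range of $\sigma_d^2$. Since $4\pi^2d=8\beta_*^2$, we have
\begin{align}
 \zeta:=e^{-4\pi^2\sigma_d^2M^2/A^2}=(1+o(1))\sqrt{b'}\,\varepsilon,\qquad
 \frac{C_\eta A\varphi(A/2)}{2s}=(1+o(1))\sqrt{b'}\,\varepsilon .
 \label{eq:balance}
\end{align}

\subsection{Shaping Loss}
Given $(Y,Z)$, the variable $X'$ is uniform. Hence, as in~\cite{SKSX25}, the variables $U,\tilde Z,Y,Z$ are mutually independent, $U$ is uniform, and $\tilde Z$ has density $p_{\tilde Z}=\varphi_{\sigma_d^2}/\varrho$ on $[-A/2,A/2)$, where
\begin{align}
 \varrho(x)=\frac AM\sum_{k:\;x+kA/M\in[-A/2,A/2)}\varphi_{\sigma_d^2}(x+kA/M)
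 \overset{(a)}{=}1+2\sqrt\zeta\cos(2\pi Mx/A)+\varepsilon\cdot\negl .
 \label{eq:rho}
\end{align}
Step $(a)$ is Poisson summation. The omitted lattice points contribute $O(e^{-A^2/(8\sigma_d^2)})$ and the higher harmonics contribute $O(\zeta^2)$.

The function $\varrho$ has period $A/M$, and its definition shows that $\tilde Z$ is uniform modulo $A/M$. Expanding the logarithm to second order gives
\begin{align}
 \KL\big(p_{\tilde Z}\big\|\varphi_{\sigma_d^2}\big)=-\frac MA\int_0^{A/M}\log\varrho(x)\dd x=\zeta+\varepsilon\cdot\negl .
 \label{eq:KLshape}
\end{align}
By \eqref{eq:rho}, we also have $\E{\tilde Z^2}=\sigma_d^2+t$ with $|t|\le\poly\cdot\sqrt\varepsilon$.

\subsection{Distortion}
Write $X-\hat X=\Theta+\alpha\Xi$ with $\Theta=Z-\alpha Z''$ and $\Xi=Z''-\eta(Z')$. Since $\Theta=\sigma_d^2Z-\alpha\tilde Z$, we have $\E{\Theta^2}=\sigma_d^2+\alpha^2t$.

Let $\mathrm E^\circ$ denote expectation when $\tilde Z$ is exactly $\mathcal N(0,\sigma_d^2)$. Then $Z''$ is standard Gaussian and independent of the zero-mean variable $\Theta$, so $\Eo{\Theta\Xi}=0$. The event $|Z''|\ge A$ contributes at most $\poly\cdot\varepsilon^4$ to the first two absolute moments of $\Xi$. Up to this error, the linear decoder has
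\begin{align}
 \Eo{\Xi^2}=2A^2\int_{A/2}^{A}\varphi(z)\dd z=(4+o(1))A\varphi(A/2)
\end{align}
and the soft decoder has
\begin{align}
 \Eo{\Xi^2}=2A^2\int_0^{A/2}\frac{\varphi(z)\varphi(A-z)}{\varphi(z)+\varphi(A-z)}\dd z
 =A^2\varphi(A/2)\int_0^{A/2}\frac{e^{-z^2/2}}{\cosh(Az/2)}\dd z=(\pi+o(1))A\varphi(A/2).
\end{align}
The same integrals give $\Eo{|\Xi|}=O(\varphi(A/2))$ for both decoders. Thus $\Eo{\Xi^2+|\Theta\Xi|}\le\poly\cdot\varepsilon$.

On $|\tilde Z|<A/2$, the true density is $1+\negl$ times the Gaussian one. The event $|\tilde Z|\ge A/2$ contributes at most $\poly\cdot e^{-A^2/(8\sigma_d^2)}$ to $\Eo{\Xi^2+|\Theta\Xi|}$. Replacing $\mathrm E^\circ$ by $\mathrm E$ therefore changes the means of $\Xi^2$ and $\Theta\Xi$ by $\varepsilon\cdot\negl$, and
\begin{align}
 \E{(X-\hat X)^2}=\sigma_d^2+\alpha^2t+\alpha^2(C_\eta+o(1))A\varphi(A/2).
 \label{eq:dist}
\end{align}
The distortion is continuous in $\sigma_d^2$ and differs from $\sigma_d^2$ by $o(\varepsilon^{1/3})$. We may thus choose $\sigma_d^2$ in the range \eqref{eq:params} so that \eqref{eq:dist} equals $d$.

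\subsection{Rate}
The triples $(U,Y,D)$ and $(U,Y,Z')$ determine each other, and $(U,Y)$ is independent of $(Z,Z')$. Hence $R=I(Z;U,Y,D)=I(Z;Z')$ and
\begin{align}
 R&=h(Z')-h(\tilde Z)
 \overset{(a)}{\le}\frac12\log(2\pi)+\frac{1+t}2-h(\tilde Z)
 =\frac12\log\frac1{\sigma_d^2}-\frac{\alpha^2t}{2\sigma_d^2}+\KL\big(p_{\tilde Z}\big\|\varphi_{\sigma_d^2}\big)\nonumber\\
 &\overset{(b)}{=}\frac12\log\frac1d+\frac12\left(\log\frac d{\sigma_d^2}+1-\frac d{\sigma_d^2}\right)+(2+o(1))\sqrt{b'}\,\varepsilon .
\end{align}
Step $(a)$ uses $h(Z')\le h(Z'')\le\E{-\log\varphi(Z'')}$. Step $(b)$ eliminates $t$ with \eqref{eq:dist} and applies \eqref{eq:balance} and \eqref{eq:KLshape}. The middle term is nonpositive, and $2\sqrt{b'}\varepsilon=\sqrt{C_\eta/\pi}\,\Gamma$. This proves Theorem~\ref{thm:main}(a).

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Converse for Scalar Models}
\label{sec:converse}
We show that each label of a nearly optimal test channel is used in well-separated cells of Gaussian shape. There is a granular loss if the cell centers are sparse, and an overload loss if two cells with the same label are close. We bound the two losses on disjoint events and add them.

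\subsection{Local Loss}
Fix the dither value and let $f_u(x)=P(u|x)$. Discard labels for which $f_u=0$ almost everywhere. The label probability and the posterior density given $Y=y$ are
\begin{align}
 g_u(y)=(f_u*\varphi)(y),\qquad p_{u,y}(x)=f_u(x)\varphi(x-y)/g_u(y).
\end{align}
These do not depend on $P_Y$. The $g_u$ are smooth and positive, and they sum to one. The posterior has mean $m_u=y+(\log g_u)'$ and variance $v_u=1+(\log g_u)''$. Define
\begin{align}
 q_{u,y}(x)=\varphi_d(x-m_u(y)),\qquad \ell_u(y)=\KL(p_{u,y}\|q_{u,y}),\qquad L(y)=\sum\nolimits_u g_u(y)\ell_u(y).
\end{align}
We have $\ell_u=-h(p_{u,y})+\frac12\log(2\pi d)+v_u/(2d)$, and the conditional mean minimizes the distortion. Therefore
\begin{align}
 R-\frac12\log\frac1d+\frac{\E{(X-\hat X)^2}-d}{2d}\ge\E{L(Y)}
 \label{eq:lagr}
\end{align}
where the right-hand side is also averaged over the dither. It suffices to bound $\E{L(Y)}$ uniformly over all $f_1,\dots,f_M$.

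Define $\hat c_u(y)=y+\sigma^2(\log g_u)'(y)$. If $f_u$ were proportional to $\varphi_s(\cdot-c)$, then $\hat c_u$ would equal $c$ and $\ell_u$ would vanish. In general, we have
\begin{align}
 m_u(y)&=\hat c_u(y)-d\cdot(\hat c_u(y)-y)\label{eq:mc}\\
 |\hat c_u'|&=s\,|v_u/d-1|\le s\big(2\sqrt{2\ell_u}+2\ell_u\big)\label{eq:cprime}\\
 |\hat c_u(y)-y|&\le\sigma^2\sqrt{2\log(1/g_u(y))}.\label{eq:cfar}
\end{align}
For \eqref{eq:cprime}, the maximum entropy bound gives $2\ell_u\ge t-1-\log t\ge(\sqrt t-1)^2$ with $t=v_u/d$. For \eqref{eq:cfar}, use $f_u\le1$ to obtain $(m_u-y)^2/2\le\KL(p_{u,y}\|\varphi(\cdot-y))\le\log(1/g_u)$.

\subsection{Cells}
Fix $\beta>0$ and set
\begin{align}
 \varepsilon=e^{-\beta M},\qquad r=\sigma\sqrt{2\beta M},\qquad \theta_1=e^{-M^{1/4}},\qquad \theta=\varepsilon/\theta_1.
\end{align}
Lemmas~\ref{lem:cells}--\ref{lem:overload} assume that $M$ is large and that $J$ is a compact interval with
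\begin{align}
 |J|\le M^2,\qquad \int_JL(y)\dd y\le M^3\varepsilon .
 \label{eq:H}
\end{align}
Let $J(t)$ be the set of points of $J$ at distance at least $t$ from both endpoints. For a function $\Phi$ of $(u,y)$, write $\langle\Phi\rangle=\sum_u\int_Jg_u(y)\Phi(u,y)\dd y$. Split $\int_JL=\langle\ell\rangle$ into the granular and overload losses
\begin{align}
 \Lg=\big\langle\ell\cdot1\{\ell\le\varepsilon^{1/4}\}\big\rangle,\qquad
 \Lo=\big\langle\ell\cdot1\{\ell>\varepsilon^{1/4}\}\big\rangle .
\end{align}

A \emph{cell} with label $u$ is a connected component $I$ of $\{y\in\operatorname{int}J:g_u(y)>\theta\}$ whose closure lies in $\operatorname{int}J$ and on which $\max g_u\ge\theta_1$. Its \emph{center} $c$ is a maximizer of $g_u$ on $I$. Its \emph{weight} is $a=\sqrt{2\pi}\,\sigma g_u(c)$, so $\theta_1\le a\le\sqrt{2\pi}\,\sigma$. Let $\mu$ be the measure with mass $a_j$ at $c_j$, where $j$ runs over the cells of all labels.

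\begin{lemma}
\label{lem:cells}
Under \eqref{eq:H}, the following hold.

(i) On a cell $I$ we have $\hat c_u(y)=c+\negl$, $g_u(y)=(1+\negl)\,a\,\varphi_{\sigma^2}(y-c)$, and $\int_I\ell_u=\negl$. Both endpoints of $I$ are at distance $r+O(M^{-1/4})$ from $c$. Hence centers with the same label are at least $2r-O(M^{-1/4})$ apart.

(ii) Every unit interval has $\mu$-mass $O(1)$, and $\mu(J_0)=|J_0|+O(1)$ for every interval $J_0\subset J(3r)$.

(iii) If $|\psi|+|\psi'|\le\poly$ on $\mathbb R$ and $\psi=\negl$ outside $J(3\sigma r)$, then $\langle\psi(\hat c)\rangle=\int\psi\dd\mu+\negl$.
\end{lemma}

\begin{proof}
Let $I$ be any component of $\{y\in\operatorname{int}J:g_u(y)>\theta\}$. Then $\int_I\ell_u\le M^3\varepsilon/\theta=\negl$. By \eqref{eq:cprime} and Cauchy-Schwarz, $\hat c_u$ varies by $\negl$ on $I$. Integrating $(\log g_u)'=(\hat c_u-y)/\sigma^2$ shows that $\log g_u$ is within $\negl$ of a parabola with second derivative $-1/\sigma^2$. Such a parabola varies by at least $|I|^2/(8\sigma^2)$ on $I$. Since $\theta<g_u\le1$, we obtain $|I|\le2r$.

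If $I$ is a cell, then $g_u'(c)=0$, so $\hat c_u(c)=c$. This gives the approximations in (i). At an endpoint $y$ we have $g_u(y)=\theta$, so $(y-c)^2/(2\sigma^2)=\beta M+O(M^{1/4})$. This proves (i), and shows that the number of cells is $\poly$.

Cells that contain the same point $y$ have different labels, and $\sum_ug_u(y)=1$. With (i), this bounds the mass of unit intervals by $O(1)$. Now let $y\in J(3r)$. Every label with $g_u(y)\ge\theta_1$ has a cell containing $y$, because components have length at most $2r$. A cell not containing $y$ has $a\,\varphi_{\sigma^2}(y-c)\le2\theta$. Thus $(\mu*\varphi_{\sigma^2})(y)=1+\negl$. The bound on unit intervals gives $\int_{J_0}\mu*\varphi_{\sigma^2}=\mu(J_0)+O(1)$, which proves (ii).

For (iii), each cell contributes $a\,\psi(c)+\negl$. Pairs $(u,y)$ with $g_u(y)<\theta_1$ contribute $\negl$ in total. For any remaining pair, $y$ is within $2r$ of an endpoint of $J$, and $|\hat c_u(y)-y|=O(M^{1/8})$ by \eqref{eq:cfar}. Then $\hat c_u(y)\notin J(3\sigma r)$, so $\psi(\hat c_u(y))=\negl$.
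\end{proof}

\subsection{Granular Loss}
The next lemma shows that the centers and weights form a quadrature rule whose error is controlled by $\Lg$.

\begin{lemma}
\label{lem:quad}
Assume \eqref{eq:H}. Let $\sqrt{2s}\le w\le M$ and $0\le H\le\beta M+O(1)$. Let
\begin{align}
 \psi(x)=\int e^{\ii\xi(x-x_0)-(x-x_0)^2/(2w^2)}\dd\omega(x_0,\xi)
 \label{eq:psi}
\end{align}
be real-valued, where $\omega$ is a complex measure of total variation $\poly$, supported on $x_0\in J((3\sigma+w)r)$ and $s\xi^2/(1-s/w^2)\le H$. Then $\psi=\tau*\varphi_s$ for a real $\tau$ with $\|\tau\|_2\le\poly\cdot e^{H/2}$, and
\begin{align}
 \left|\int\psi\dd\mu-\int\psi(x)\dd x\right|\le\sqrt{2\Lg}\,\|\tau\|_2+\negl .
 \label{eq:quad}
\end{align}
\end{lemma}

\begin{proof}
For $0\le t\le s$, the function $e^{\ii\xi x-x^2/(2w^2)}$ is the convolution of $\varphi_t$ with
\begin{align}
 \frac{w}{\sqrt{w^2-t}}\exp\left(\frac{-x^2+2\ii w^2\xi x+tw^2\xi^2}{2(w^2-t)}\right).
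 \label{eq:deconv}
\end{align}
Insert \eqref{eq:deconv} in \eqref{eq:psi} to define $\tau$ for $t=s$ and $\tau_1$ for $t=s-d=sd$. Then $\tau_1=\tau*\varphi_d$ and $\psi=\tau_1*\varphi_{sd}$. Both are real because Gaussian convolution is injective on integrable functions. Formula \eqref{eq:deconv} gives the bound on $\|\tau\|_2$ and
\begin{align}
 \|\tau\|_\infty+\|\tau\|_1\le\poly\cdot\varepsilon^{-1/2},\qquad |\tau_1|+|\tau_1'|\le\poly\cdot\varepsilon^{-d/2},\qquad |\psi|+|\psi'|\le\poly .
 \label{eq:sizes}
\end{align}
Outside $J(3\sigma r)$, the Gaussian envelope is at most $e^{-r^2/2}\le\varepsilon$. So $\tau,\tau_1,\psi$ are $\negl$ there, as is the integral of $|\tau|$ over that set.

\emph{Step 1.} Write $p(\tau)=\int p_{u,y}\tau$ and $q(\tau)=\int q_{u,y}\tau=\tau_1(m_u(y))$. Since $\sum_ug_u(y)p_{u,y}(x)=\varphi(x-y)$, we have
\begin{align}
 \langle p(\tau)\rangle=\int\tau(x)\Pr[x-Z\in J]\dd x=\int\psi(x)\dd x+\negl,\qquad \langle p(\tau^2)\rangle\le\|\tau\|_2^2 .
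 \label{eq:step1}
\end{align}
Here we used $\Pr[x-Z\notin J]\le2\varepsilon$ for $x\in J(3\sigma r)$.

\emph{Step 2.} The inequality $t\log t-t+1\ge3(t-1)^2/(2t+4)$, familiar from the proof of Pinsker's inequality, and Cauchy-Schwarz give
\begin{align}
 (p(\tau)-q(\tau))^2\le2\ell\cdot\frac{p(\tau^2)+2q(\tau^2)}3 .
 \label{eq:CS}
\end{align}
By \eqref{eq:H}, we have $\langle\sqrt\ell\rangle\le\poly\cdot\sqrt\varepsilon$. Pinsker's inequality then gives
\begin{align}
 \langle q(\tau^2)\rangle\le\langle p(\tau^2)\rangle+\|\tau\|_\infty^2\langle\sqrt\ell\rangle\le\|\tau\|_2^2+\poly\cdot\varepsilon^{-1/2}.
\end{align}
On $\{\ell\le\varepsilon^{1/4}\}$, apply \eqref{eq:CS} and Cauchy-Schwarz once more. The complement has $\langle\cdot\rangle$-measure at most $M^3\varepsilon^{3/4}$, and there we use the bound on $\|\tau\|_\infty$. Together,
\begin{align}
 \big|\langle p(\tau)\rangle-\langle\tau_1(m)\rangle\big|\le\sqrt{2\Lg}\,\|\tau\|_2+\poly\cdot\varepsilon^{1/4}.
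 \label{eq:step2}
\end{align}

\emph{Step 3.} Let $\chi(c,z)=\tau_1(c-d\cdot z)-\psi(c)$. Since $d^2\sigma^2=sd$, we have $\int\chi(c,z)\varphi_{\sigma^2}(z)\dd z=0$. Stein's equation $\partial_zB-zB/\sigma^2=\chi$ has the solution
\begin{align}
 B(c,z)=\int_{-\infty}^z\chi(c,t)\frac{\varphi_{\sigma^2}(t)}{\varphi_{\sigma^2}(z)}\dd t
 =-\int_z^\infty\chi(c,t)\frac{\varphi_{\sigma^2}(t)}{\varphi_{\sigma^2}(z)}\dd t .
 \label{eq:stein}
\end{align}
Use the first form for $z\le0$ and the second for $z>0$. The density ratio then integrates to at most $\min\{\sigma\sqrt{\pi/2},\sigma^2/|z|\}$. By \eqref{eq:sizes}, the functions $B$, $\partial_zB$, and $\partial_cB$ are bounded by $\poly\cdot\varepsilon^{-d/2}$. With $z=\hat c_u(y)-y$ we have $g_u'=g_uz/\sigma^2$, so \eqref{eq:mc} gives
\begin{align}
 \frac{\mathrm d}{\mathrm dy}\Big[g_u\,B(\hat c_u,\hat c_u-y)\Big]
 =g_u\cdot\Big[\psi(\hat c_u)-\tau_1(m_u)+\hat c_u'\,(\partial_cB+\partial_zB)\Big].
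 \label{eq:ibp}
\end{align}
Sum over $u$ and integrate over $J$. By \eqref{eq:cprime}, we have $\langle|\hat c'|\rangle\le\poly\cdot\sqrt\varepsilon$. The last term of \eqref{eq:ibp} thus contributes at most $\poly\cdot\varepsilon^{(1-d)/2}=\negl$.

It remains to bound $g_uB$ at an endpoint $y$ of $J$. It is $\negl$ if $g_u(y)\le\varepsilon$. Otherwise $|z|\le\sigma r$ by \eqref{eq:cfar}. For $|t|\le|z|+r$, both $\hat c_u$ and $\hat c_u-d\cdot t$ are at distance less than $3\sigma r$ from $y$, so $\chi(\hat c_u,t)=\negl$. Over $|t|>|z|+r$, the density ratio in \eqref{eq:stein} integrates to $O(\varepsilon)$. Hence all boundary terms are $\negl$, and
\begin{align}
 \langle\tau_1(m)\rangle=\langle\psi(\hat c)\rangle+\negl .
 \label{eq:step3}
\end{align}
Now combine \eqref{eq:step1}, \eqref{eq:step2}, \eqref{eq:step3}, and Lemma~\ref{lem:cells}(iii).
\end{proof}

\subsection{Overload Loss}
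Define $\Omega(S)=\pi S\,\varphi_{\sigma^2}(S/2)/(2s)$.

\begin{lemma}
\label{lem:overload}
Assume \eqref{eq:H}. Suppose two cells with label $u$ have weights $a_1,a_2$ and centers with $S=c_2-c_1=2r+O(M^{-1/4})$. Then
\begin{align}
 \int_{c_1}^{c_2}g_u\ell_u\cdot1\{\ell_u>\varepsilon^{1/4}\}\dd y\ge(1-o(1))\sqrt{a_1a_2}\;\Omega(S).
 \label{eq:overload}
\end{align}
\end{lemma}

\begin{proof}
Drop the subscript $u$. For $i=1,2$, let $\bar g_i(y)=a_i\varphi_{\sigma^2}(y-c_i)$ and $\bar m_i(y)=d\cdot y+(1-d)c_i$. Completing the square gives
\begin{align}
 a_i\,\varphi_s(x-c_i)\,\varphi(x-y)=\bar g_i(y)\,\varphi_d(x-\bar m_i(y)).
 \label{eq:square}
\end{align}
The functions $\bar g_1,\bar g_2$ cross at
\begin{align}
 y_0=\frac{c_1+c_2}2+\frac{\sigma^2}S\log\frac{a_1}{a_2}=\frac{c_1+c_2}2+O(M^{-1/4})
\end{align}
where their value is $g_*=(1+o(1))\sqrt{a_1a_2}\,\varphi_{\sigma^2}(S/2)$. Fix $K>0$ and consider $y=y_0+2\sigma^2t/S$ with $|t|\le K$. Then $\bar g_1(y)=(1+o(1))g_*e^{-t}$ and $\bar g_2(y)=(1+o(1))g_*e^{t}$.

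By Lemma~\ref{lem:cells}(i), the intervals $[y_0-2,y_0-1]$ and $[y_0+1,y_0+2]$ lie in the first and second cell. They contain points $y_1$ and $y_2$ with $\ell(y_i)=\negl$. By Pinsker's inequality and \eqref{eq:mc}, the density $p_{y_i}$ is within $\negl$ of $\varphi_d(\cdot-\bar m_i(y_i))$ in $L^1$. Let $\mathcal B_i$ be the interval of radius $\log M$ around $\bar m_i(y_0)$. We have
\begin{align}
 P_i:=\int_{\mathcal B_i}f(x)\varphi(x-y)\dd x
 \overset{(a)}{=}(1+\negl)\,\bar g_i(y)\int_{\mathcal B_i}p_{y_i}(x)\frac{\varphi_d(x-\bar m_i(y))}{\varphi_d(x-\bar m_i(y_i))}\dd x
 \overset{(b)}{=}(1+o(1))\,\bar g_i(y).
 \label{eq:Pi}
\end{align}
Step $(a)$ uses \eqref{eq:square} at $y$ and $y_i$, and $g(y_i)=(1+\negl)\bar g_i(y_i)$. Step $(b)$ holds because the density ratio is $\poly$ on $\mathcal B_i$.

Since $(\log g)''\ge-1$ and $y_2-y_1\le4$, we also have
\begin{align}
 g(y)\le e^2\max\{g(y_1),g(y_2)\}\le g_*\,e^{O(\sqrt M)}.
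 \label{eq:gup}
\end{align}
Let $\rho_i$ be the distance from $m(y)$ to $\mathcal B_i$. The mass of $q_y$ on $\mathcal B_i$ is at most $e^{-\rho_i^2/(2d)}$, and $\rho_1+\rho_2\ge(1-d)S-2\log M$. Apply data processing to the partition into $\mathcal B_1$, $\mathcal B_2$, and the rest. The rest contributes at least $-P_1-P_2$ to $g\ell$, so \eqref{eq:Pi} and \eqref{eq:gup} give
\begin{align}
 g(y)\ell(y)&\ge\sum_{i=1}^2P_i\left(\frac{\rho_i^2}{2d}+\log\frac{P_i}{g(y)}-1\right)\nonumber\\
 &\ge\frac{P_1P_2}{P_1+P_2}\cdot\frac{(\rho_1+\rho_2)^2}{2d}-O(\sqrt M)\,g_*
 \ge(1-o(1))\frac{g_*(1-d)^2S^2}{4d\cosh t}.
 \label{eq:gl}
\end{align}
Dividing by \eqref{eq:gup} shows that $\ell(y)\ge e^{-O(\sqrt M)}>\varepsilon^{1/4}$. Integrate \eqref{eq:gl} over $|t|\le K$ with $\mathrm dy=(2\sigma^2/S)\dd t$. Since $K$ is arbitrary and $\int_{\mathbb R}\mathrm dt/\cosh t=\pi$, we obtain \eqref{eq:overload}.
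\end{proof}

\subsection{Adding the Losses}
We now prove Theorem~\ref{thm:main}(b). We claim that, uniformly over test channels and positions of $J$,
\begin{align}
 \int_JL(y)\dd y\ge(1-o(1))\,|J|\,\Gamma\qquad\text{if }|J|\le M^2\text{ and }|J|/M^{3/2}\to\infty .
 \label{eq:window}
\end{align}
We may assume $\int_JL\le|J|\Gamma$, so that \eqref{eq:H} holds with $\beta=\beta_*$. The scheme of Sec.~\ref{sec:scalar} suggests the reference values
\begin{align}
 S_0^2=\sigma^2(8\beta_*M+4\log b),\quad \Delta=\frac{S_0}M,\quad \xi_0=\frac{2\pi}\Delta,\quad \kappa_1=2s\xi_0^2,\quad \kappa_2=\frac{S_0^2}{4\sigma^2}.
\end{align}
Direct computation gives $S_0=2r+O(M^{-1/2}\log M)$ and
\begin{align}
 \kappa_1=2\beta_*M-\log b+o(1),\quad \kappa_2=2\beta_*M+\log b,\quad
 e^{-s\xi_0^2}=(1+o(1))\frac\Gamma2,\quad \Omega(S_0)=(1+o(1))\frac\Gamma2 .
 \label{eq:refs}
\end{align}
Let $J_0=J((3\sigma+M)r)$ and $T=|J_0|=(1-o(1))|J|$. Sums over $j$ refer to the $N$ cells with centers in $J_0$, and we write $\bar a_j=a_j/\Delta$. By Lemma~\ref{lem:cells},
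\begin{align}
 \Delta\sum\nolimits_j\bar a_j=T+O(1),\qquad \Delta N\le\Delta M(T/r+1)=O(T),\qquad \theta_1\le\bar a_j\le O(\sqrt M).
 \label{eq:counts}
\end{align}

\emph{1) A kernel.} Following the idea of~\cite[Sec.~9]{CK07}, we use a nonnegative kernel that vanishes on $\Delta\mathbb Z\setminus\{0\}$ and whose transform lies below a Gaussian. Let $\gamma=2s\xi_0$ and
\begin{align}
 F(x)=\frac{4\gamma^3}{9\pi}\cdot\frac{(1-\cos\xi_0x)(1-\cos(3x/\gamma))}{x^4}.
\end{align}
This is a positive multiple of a product of two Fej\'er kernels, so $F\ge0$ and $\widehat F\ge0$. With $k(\xi)=(1-\gamma|\xi|/3)_+^3$, we have
\begin{align}
 \widehat F(\xi)=2\gamma(\xi_0-|\xi|)_++k(\xi-\xi_0)+k(\xi+\xi_0)-2k(\xi).
 \label{eq:Fhat}
\end{align}
To check this, note that $k''$ equals $(2\gamma^3/9)(3/\gamma-|\xi|)_+$ plus a point mass $-2\gamma$ at zero. The inverse transform of $k$ is therefore $\gamma/(\pi x^2)-2\gamma^3(1-\cos(3x/\gamma))/(9\pi x^4)$, and inverting \eqref{eq:Fhat} returns $F$. For large $M$, we obtain
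\begin{align}
 \Delta F(0)=2\kappa_1,\qquad \widehat F(0)=2\kappa_1-2,\qquad F(x)\le O(M^{3/2})/(1+x^4).
 \label{eq:Fvals}
\end{align}

Let $W(\xi)=e^{s(\xi_0^2-\xi^2)}$, so $W(\xi_0+t)=e^{-\gamma t-st^2}$. We verify $\widehat F\le(1+o(1))W$ in three ranges.
\begin{itemize}
\item For $t\ge0$, we have $\widehat F(\xi_0+t)=k(t)\le e^{-\gamma t}$, and $k(t)=0$ for $t>3/\gamma$.
\item For $0\le t\le M^{-1/4}$, we have $\widehat F(\xi_0-t)\le2\gamma t+e^{-\gamma t}\le e^{\gamma t}$.
\item For $M^{-1/4}<t\le\xi_0$, we have $W(\xi_0-t)\ge e^{\gamma t/2}$, which exceeds $\max\widehat F=\widehat F(0)=O(M)$.
\end{itemize}
Now set $F_M(x)=F(x)e^{-x^2/(2M^2)}$, so that $\widehat F_M=\widehat F*\varphi_{1/M^2}$. For $|\xi|\le2\xi_0$, Gaussian convolution gives $W*\varphi_{1/M^2}\le We^{2s^2\xi^2/M^2}=(1+o(1))W$. For $|\xi|>2\xi_0$, the support of $\widehat F$ is at distance at least $|\xi|/3$, so $\widehat F_M(\xi)\le\widehat F(0)e^{-M^2\xi^2/18}\le W(\xi)$. Hence
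\begin{align}
 0\le\widehat F_M\le(1+o(1))\,W\quad\text{on }\mathbb R.
 \label{eq:FW}
\end{align}

\emph{2) The granular bound.} Let $\nu$ be the restriction to $J_0$ of $\mu$ minus Lebesgue measure. The function $\psi=F_M*\nu$ has the form \eqref{eq:psi} with $w=M$ and $\mathrm d\omega=\mathrm d\nu(x_0)\,\widehat F(\xi)\dd\xi/(2\pi)$. Lemma~\ref{lem:quad} applies because $s(\xi_0+3/\gamma)^2=s\xi_0^2+3+o(1)\le\beta_*M+O(1)$. Define
\begin{align}
 \mathcal E=\int\psi\dd\nu=\frac1{2\pi}\int\widehat F_M|\widehat\nu|^2\dd\xi\ge0 .
\end{align}
By \eqref{eq:FW}, we have
\begin{align}
 \|\tau\|_2^2=\frac1{2\pi}\int e^{s\xi^2}\widehat F_M^2|\widehat\nu|^2\dd\xi\le(1+o(1))\,e^{s\xi_0^2}\,\mathcal E .
\end{align}
Both $\mu$ and Lebesgue measure have mass $O(1)$ on unit intervals. By the decay in \eqref{eq:Fvals}, any double integral of $F_M(x-x_0)$ against these measures over $x_0\in J_0$, $x\notin J_0$ is $O(M^{3/2})$. The left-hand side of \eqref{eq:quad} is thus $\mathcal E+O(M^{3/2})$. Applying $\sqrt{xy}\le(x+y)/2$ to the right-hand side gives
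\begin{align}
 \mathcal E\le(2+o(1))\,e^{s\xi_0^2}\Lg+O(M^{3/2}).
 \label{eq:Eup}
\end{align}
For a lower bound, expand $\mathcal E$ and drop the nonnegative terms $a_ia_jF_M(c_i-c_j)$ with $i\ne j$:
\begin{align}
 \mathcal E&\ge F(0)\sum\nolimits_ja_j^2-\widehat F_M(0)\Big(2\sum\nolimits_ja_j-T\Big)-O(M^{3/2})\nonumber\\
 &\overset{(a)}{\ge}F(0)\sum\nolimits_ja_j^2-\widehat F(0)\sum\nolimits_ja_j-O(M^{3/2}).
 \label{eq:Elow}
\end{align}
Step $(a)$ uses \eqref{eq:counts} and $\widehat F_M(0)\le\widehat F(0)=O(M)$. Combining \eqref{eq:refs}, \eqref{eq:Fvals}, \eqref{eq:Eup}, and \eqref{eq:Elow} yields
\begin{align}
 \Delta\sum\nolimits_j\big[\bar a_j+\kappa_1(\bar a_j^2-\bar a_j)\big]\le(2+o(1))\,\Lg/\Gamma+O(M^{3/2}).
 \label{eq:gran}
\end{align}

\emph{3) The overload bound.} Consider consecutive centers $c_i<c_j$ in $J_0$ with the same label, and let $S=c_j-c_i$. We claim that this label contributes at least
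\begin{align}
 (1-o(1))\,\frac{\Delta\Gamma}2\left[1+\frac12\log(\bar a_i\bar a_j)-\kappa_2\Big(\frac S{S_0}-1\Big)\right]
 \label{eq:pair}
\end{align}
to $\Lo$ on $[c_i,c_j]$, with the same $o(1)$ for all pairs. There is nothing to prove unless the bracket is positive. In that case, \eqref{eq:counts} gives $S\le S_0+O(M^{-1/2}\log M)$, while Lemma~\ref{lem:cells}(i) gives $S\ge S_0-O(M^{-1/4})$. So Lemma~\ref{lem:overload} applies, and
\begin{align}
 \frac{\Omega(S)}{\Omega(S_0)}=\frac S{S_0}\,e^{-\kappa_2(S/S_0-1)-(S-S_0)^2/(8\sigma^2)}=(1+o(1))\,e^{-\kappa_2(S/S_0-1)}.
\end{align}
The claim now follows from \eqref{eq:refs} and $e^x\ge1+x$.

Sum \eqref{eq:pair} over all such pairs. There are at least $N-M$ of them. Their spacings add up to at most $MT$, and $MT/S_0=T/\Delta=\sum_j\bar a_j+O(\sqrt M)$. The logarithmic terms add up to at least $\sum_j\log\bar a_j-O(M\log M)$, since only the first and last cell of each label lack a neighbor. As $\Delta=O(M^{-1/2})$, we obtain
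\begin{align}
 \Delta\sum\nolimits_j\big[1+\log\bar a_j+\kappa_2(1-\bar a_j)\big]\le(2+o(1))\,\Lo/\Gamma+O(M^{3/2}).
 \label{eq:over}
\end{align}

\emph{4) The sum.} For $x=\bar a_j$, the brackets in \eqref{eq:gran} and \eqref{eq:over} add up to
\begin{align}
 2x+\Big[1-x+\log x+\frac{\kappa_1}2(x-1)^2\Big]+\Big[\frac{\kappa_1}2(x-1)^2+(\kappa_2-\kappa_1)(1-x)\Big].
 \label{eq:sum}
\end{align}
The first bracket in \eqref{eq:sum} is nonnegative for large $M$. For $x\ge1/2$, this follows from $\log x\ge x-1-2(x-1)^2$. For $\theta_1\le x<1/2$, it follows from $\kappa_1/8\ge M^{1/4}$. The second bracket is at least $-(\kappa_2-\kappa_1)^2/(2\kappa_1)$, which tends to zero by \eqref{eq:refs}. Using \eqref{eq:counts} and $M^{3/2}=o(T)$, we arrive at
\begin{align}
 2T-o(T)\le(2+o(1))(\Lg+\Lo)/\Gamma
\end{align}
which is \eqref{eq:window}.

Finally, partition $\mathbb R$ into intervals $J_k$ of length $|J|=\min\{M^2,(M^{3/2}/\TV(p_Y))^{1/2}\}$. Then $|J|/M^{3/2}\to\infty$ and $|J|\,\TV(p_Y)\to0$. By \eqref{eq:window},
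\begin{align}
 \E{L(Y)}\ge(1-o(1))\,\Gamma\sum\nolimits_k|J|\inf_{J_k}p_Y\ge(1-o(1))\,\Gamma\cdot\big(1-|J|\,\TV(p_Y)\big).
 \label{eq:ELY}
\end{align}
Together with \eqref{eq:lagr}, this proves Theorem~\ref{thm:main}(b).

\subsection{Side Information with Fixed Variance}
To prove the last inequality in \eqref{eq:fixed}, we use an interval of length $O(\sqrt M)$. Let $\beta=(1+\delta)\beta_*$. Choose constants $w\ge\sqrt{2s}$ and $K>0$ such that
\begin{align}
 \beta':=\frac{\beta_*}{1-s/w^2}<\beta,\qquad K\sqrt{1+\delta}>K+1.
 \label{eq:wK}
\end{align}
Set $J_0=[-Kr,Kr]$ and $J=[-\rho,\rho]$ with $\rho=(K+3\sigma+w)r$. Suppose that \eqref{eq:H} holds.

Let $\xi_1=\sqrt{\beta_*M/s}$. For a center $c_j\in J_0$, apply Lemma~\ref{lem:quad} with $H=\beta'M$ to
\begin{align}
 \psi(x)=\frac{1-\cos\xi_1(x-c_j)}{\pi(x-c_j)^2}\,e^{-(x-c_j)^2/(2w^2)}.
\end{align}
The right-hand side of \eqref{eq:quad} is $\negl$ because $\beta'<\beta$. We have $\psi\ge0$, $\psi(c_j)=\xi_1^2/(2\pi)$, and $\int\psi\le\xi_1$. As in the classical bound on quadrature weights, it follows that $a_j\le2\pi/\xi_1+\negl$. By Lemma~\ref{lem:cells}, each label has at most $K+1+o(1)$ centers in $J_0$, and
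\begin{align}
 2Kr-O(1)\le\mu(J_0)\le(1+o(1))\,M(K+1)\,2\pi/\xi_1 .
\end{align}
But $r\xi_1=\pi M\sqrt{1+\delta}$, so this contradicts \eqref{eq:wK} for large $M$.

Thus every test channel has $\int_JL>M^3e^{-\beta M}$ for large $M$. By \eqref{eq:lagr},
\begin{align}
 G_M(P_Y)\ge\varphi_{\sigma_y^2}(\rho)\,M^3e^{-\beta M}.
\end{align}
This proves Theorem~\ref{thm:fixed} with $C=(K+3\sigma+w)^2\sigma^2\beta$.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Vector Models and Quantization}
\label{sec:vector}
Let $\bm X,\bm Y$ be jointly Gaussian. As in~\cite[Sec.~IV]{SKSX25}, choose an orthogonal matrix $V$ that diagonalizes the conditional covariance matrix of $\bm X$ given $\bm Y$, and let $\lambda_i$ be the eigenvalues. Put $\bm X_V=V^T\bm X$ and $\bm Y_V=V^T\E{\bm X|\bm Y}$. The differences $X_{V,i}-Y_{V,i}$ have variances $\lambda_i$ and are independent of each other and of $\bm Y$.

Fix the $\lambda_i$ and a total distortion $0<\mathcal D<\sum_i\lambda_i$. Let $\lambda$ solve $\mathcal D=\sum_i\min(\lambda_i,\lambda)$, and call $i$ \emph{active} if $\lambda_i>\lambda$. The WZ rate is the sum of $\frac12\log(\lambda_i/\lambda)$ over the active $i$.

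A \emph{parallel} test channel generates an $M_i$-ary label $U_i$ from $(X_{V,i},D)$, with independent randomization for each $i$. The dither may be shared among the coordinates. The decoder may use all of $(\bm U,\bm Y,D)$, and the rate is $I(\bm U;\bm X|\bm Y,D)$.

\begin{corollary}
Let $M_i\to\infty$ for all active $i$. Parallel dithered scalar lattices with soft decoders achieve distortion $\mathcal D$ with excess rate at most
\begin{align}
 (1+o(1))\sum\nolimits_{i:\,\lambda_i>\lambda}\Gamma_{M_i}(\lambda/\lambda_i).
 \label{eq:vec}
\end{align}
If $\mathrm{Var}(Y_{V,i})/M_i^3\to\infty$ for all active $i$, then \eqref{eq:vec} equals the least excess rate among parallel test channels.
\end{corollary}

\begin{proof}
For achievability, apply Theorem~\ref{thm:main}(a) with $d=\lambda/\lambda_i$ and independent dithers to the active coordinates. Reconstruct the others by $Y_{V,i}$.

For the converse, the pairs $(X_{V,i},U_i)$ are independent given $(\bm Y,D)$, and the $i$-th pair depends on $\bm Y$ only through $Y_{V,i}$. The rate and the minimum distortion therefore split into sums of scalar quantities $R_i$ and $\mathcal D_i\le\lambda_i$. If $\sum_i\mathcal D_i\le\mathcal D$, the excess rate is at least
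\begin{align}
 \sum_{i:\,\lambda_i>\lambda}\left[R_i-\frac12\log\frac{\lambda_i}\lambda+\frac{\mathcal D_i-\lambda}{2\lambda}\right]
 +\sum_{i:\,0<\lambda_i\le\lambda}\left[R_i+\frac{\mathcal D_i-\lambda_i}{2\lambda}\right].
\end{align}
Each active term is at least $(1-o(1))\Gamma_{M_i}(\lambda/\lambda_i)$ by \eqref{eq:lagr} and \eqref{eq:ELY}. The other terms are nonnegative because $R_i\ge\frac12\log(\lambda_i/\mathcal D_i)\ge(\lambda_i-\mathcal D_i)/(2\lambda_i)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:concl}
For Gaussian source noise and a fixed distortion, the worst-case excess rate of the best $M$-ary WZ test channel is asymptotic to $\Gamma_M(d)$. Equal spacing, a uniform dither, and truncated Gaussian shaping attain this value with a soft decoder. No other labeling or shared randomness improves even the leading constant.

Three questions are not settled here. The factor $2/\sqrt\pi$ for the linear decoder is proved only as an upper bound. For a fixed side-information variance, Theorem~\ref{thm:fixed} brackets the exponent but does not determine it. For vector sources, the converse does not cover labels that are chosen jointly across coordinates.

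\end{document}
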